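\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tH}{\widetilde{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Compact and Hilbert--Schmidt extensions of autoregressive operators to Kuelbs spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autoregressive process in a separable Banach space can be estimated inside the larger Hilbert space supplied by Kuelbs' lemma, provided that its autocorrelation operator $\rho$ extends to that space. This work determines what can be achieved by choosing the space. A compact operator $\rho$ belongs to the Schatten class $\cS_p$ of some Kuelbs space built over prescribed functionals $F_n$ if and only if every rank one perturbation $\rho+F_n\otimes x$ has $p$-summable eigenvalues. This converse to Weyl's inequality rests on Nevanlinna's second main theorem. It shows that every operator ideal with $p$-summable eigenvalues consists of restrictions of $\cS_p$ operators. The operators that are compact in arbitrarily strong Kuelbs norms are exactly the Riesz operators. Those that are Hilbert--Schmidt in arbitrarily strong Kuelbs norms are exactly the $2$-summing ones, and there is a corresponding criterion for every $p$. Necessary and sufficient conditions follow for the component-wise estimator of $\rho$ to be strongly consistent in a suitable Kuelbs space.
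\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Linear models for a time series of curves are well understood when the curves are treated as elements of a Hilbert space. Bosq's monograph \cite{Bosq} estimates the autocorrelation operator $\rho$ of an ARH$(1)$ process by projection onto empirical eigenvectors, and proves consistency in operator norm when $\rho$ is Hilbert--Schmidt. H\"ormann and Kidzi\'nski \cite{HK} removed the conditions on the spacing of the eigenvalues, and Caponera and Panaretos \cite{CP} obtained rates for Tikhonov estimators. Mas and Roche \cite{MR} recently derived minimax prediction rates, under conditions that again make $\rho$ Hilbert--Schmidt. Some compactness is indispensable for convergence in operator norm, because the estimators have finite rank.

For an ARB$(1)$ process, with values in a separable Banach space $B$, Labbas and Mourid \cite{LM} proposed to compute the same estimator in a Hilbert space $\tH\supset B$ given by Kuelbs' lemma \cite{Kuelbs}. They assume that $\rho$ extends continuously to $\tH$. Ruiz-Medina and \'Alvarez-Li\'ebana \cite{RA} study this estimator in the norm of $\cL(B)$. They too regard the process as a Hilbertian autoregression in $\tH$, and their bounds involve $\|\rho\|_{\cL(\tH)}$. Such an extension is far from automatic. In $\mathcal{C}[0,1]$, no nonzero integral operator extends to a Kuelbs space built from point evaluations (Section~\ref{sec:examples}). On the other hand, $\tH$ is not part of the model and may be chosen freely. We therefore ask: \emph{which ARB$(1)$ processes become Hilbertian autoregressions with a compact, or a Hilbert--Schmidt, operator in a suitable Kuelbs space?}

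Operator theory offers partial answers. Boundedness can always be arranged by summing a geometric series of norms along the orbit of $\rho$, as in Rota's model \cite{Rota} and in the change of density of Johnson and Jones \cite{JJ}. Foia\c{s} and Pearcy \cite{FP} used weighted shifts to intertwine a quasinilpotent operator on a Hilbert space with a compact one. Lax \cite{Lax} treated operators that are symmetric for the weaker inner product, and Gill and Golden \cite{GG} defined Schatten classes on $B$ through a fixed embedding. Pietsch's factorization relates every $2$-summing operator to a Hilbert--Schmidt operator; see \cite{PietschBook}. For the other classical operator ideals, the theorems of Johnson, K\"onig, Maurey and Retherford \cite{JKMR}, Pietsch \cite{PietschWeyl} and Carl \cite{Carl} give summability of the \emph{eigenvalues}. By Weyl's inequality this is necessary for a Schatten class extension. It is not sufficient: the Abel operator on $\mathcal{C}[0,1]$ has spectrum $\{0\}$, and no Hilbert norm makes it Hilbert--Schmidt.

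Our main result, Theorem~\ref{th:main}, says that eigenvalues do give the answer once rank one perturbations are taken into account. Operator ideals are stable under such perturbations, so each eigenvalue theorem just quoted becomes a theorem on singular values in a Kuelbs space (Corollary~\ref{cor:ideal}). The proof estimates the growth of a transfer function from three of its level sets, and converts the estimate into a bidiagonal version of the model of \cite{FP}. Value distribution theory was applied to low rank perturbations by O.~Nevanlinna \cite{ONev}, for a different purpose. Theorems~\ref{th:riesz} and \ref{th:strong} settle the more demanding problem in which the new norm must dominate a given Kuelbs norm, for instance the one in which the prediction error is measured. To our knowledge, these characterizations are new.

Notation and the classical results that we use are collected in Section~\ref{sec:prelim}. Section~\ref{sec:lemmas} contains the assumptions and the lemmas, whose proofs occupy Section~\ref{sec:proofs}. The extension theorems and their consequences for estimation are obtained in Section~\ref{sec:main}. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:final} discusses the scope of the results.

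\section{Preliminaries}
\label{sec:prelim}

Throughout, $B$ is a real, separable, infinite-dimensional Banach space, and $U$ is the closed unit ball of $B^\star$ with the weak$^\star$ topology. We write $f\otimes x$ for the operator $f(\cdot)x$. Spectral notions refer to complexifications, and $c$ denotes a positive constant that may change from line to line. The ARB$(1)$ process is the stationary solution of
\[
X_n=\rho(X_{n-1})+\varepsilon_n,\qquad n\in\mathbb{Z},
\]
where the $\varepsilon_n$ are iid, centered and square integrable, and $\rho\in\cL(B)$ has spectral radius less than $1$. In statements about operators alone, the last condition is only a normalization.

A \emph{Hilbert norm} is a continuous norm on $B$ given by an inner product. Its completion is denoted by $\tH$, and $\tH^\star$ is viewed as a subspace of $B^\star$. We say that $\rho$ is compact, or Hilbert--Schmidt, on $\tH$ if it has a continuous extension with that property. The extension is still called $\rho$.

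A \emph{Kuelbs sequence} is a sequence $\{F_n\}\subset B^\star$ with $\|F_n\|=1$ and $\|x\|_B=\sup_n|F_n(x)|$ for all $x\in B$. (Kuelbs obtains one from norm-attaining functionals; attainment is not required here.) A \emph{Kuelbs norm} is a Hilbert norm of the form
\[
\|x\|_{\tH}^2=\sum_{n=1}^\infty t_n\{F_n(x)\}^2,\qquad t_n>0,\quad \sum_{n=1}^\infty t_n=1,
\]
and its completion is a \emph{Kuelbs space}. A Kuelbs space is \emph{over} a given sequence if its own sequence contains the given one. One norm is \emph{dominated} by another if it is at most a constant multiple of it. For a Borel probability $\mu$ on $U$, let $u_\mu:B\to L^2(\mu)$ be the map $(u_\mu x)(f)=f(x)$, and put $\|x\|_\mu=\|u_\mu x\|$. Every operator $v$ from a Hilbert space into $B$ satisfies
\begin{equation}
\|u_\mu v\|_{\cS_2}^2=\int_U\|v^\star f\|^2\,d\mu(f)\le\|v\|^2.
\label{eq:HS}
\end{equation}

In a Kuelbs space, identified with its dual, let $C={\rm E}(X_0\otimes X_0)$ and
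\[
C_n=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\qquad D_n=\frac1{n-1}\sum_{i=0}^{n-2}X_i\otimes X_{i+1}.
\]
Let $C_j$ and $C_{n,j}$ be the eigenvalues of $C$ and $C_n$ in nonincreasing order, and let $\widetilde\Pi^k$ project onto the first $k$ eigenvectors of $C_n$. We consider the component-wise estimator of \cite{Bosq,LM,RA} with a data-driven truncation:
\begin{equation}
\widetilde\rho_{k_n}=\widetilde\Pi^{k_n}D_nC_n^{-1}\widetilde\Pi^{k_n},\qquad
k_n=\#\{j\le\ln n:\ C_{n,j}\ge n^{-1/4}\}.
\label{eq:est}
\end{equation}

For a null sequence $a=(a_j)$, let $a^*$ be the nonincreasing rearrangement of $(|a_j|)$, and define
\[
n_a(l)=\#\{j:|a_j|\ge2^{-l}\},\qquad N_a(R)=\sum_j\ln^+(R|a_j|).
\]
We use five classical facts. For (F1), (F2) and (F4), see \cite{Konig,PietschBook}.

\begin{itemize}
\item[(F1)] An operator $T$ is a \emph{Riesz operator} if $\lambda-T$ is Fredholm for all complex $\lambda\ne0$. The class contains the compact and the quasinilpotent operators, and is stable under finite rank perturbations. The nonzero spectrum of such a $T$ consists of eigenvalues that can accumulate only at $0$. Each has the same finite algebraic multiplicity for $T$ and $T^\star$, and is a pole of the resolvent of order at most that multiplicity. We write $\lambda(T)=(\lambda_j(T))$ for their list, with multiplicities, by nonincreasing modulus, completed with zeros if it is finite.

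\item[(F2)] (Weyl.) A compact operator $A$ on a Hilbert space, with singular values $s(A)=(s_j(A))$, satisfies $\prod_{j\le k}|\lambda_j(A)|\le\prod_{j\le k}s_j(A)$ for all $k$. Hence $N_{\lambda(A)}\le N_{s(A)}$, and $\|\lambda(A)\|_{\ell^p}\le\|s(A)\|_{\ell^p}=\|A\|_{\cS_p}$ for $p>0$.

\item[(F3)] (Second main theorem \cite[Chapter~2]{Hayman}.) Let $h$ be meromorphic in $\mathbb{C}$, with $h(0)=0$. For $w\in\{1,-1,\infty\}$, let $N(R,w)$ be the sum of $\ln^+(R/|z|)$ over the solutions of $h(z)=w$, with multiplicities. The characteristic
\[
\mathsf{T}(R)=N(R,\infty)+\frac1{2\pi}\int_0^{2\pi}\ln^+|h(Re^{i\theta})|\,d\theta
\]
is nondecreasing. As $R\to\infty$ outside a set of finite Lebesgue measure,
\[
\mathsf{T}(R)\le N(R,\infty)+N(R,1)+N(R,-1)+\mathcal{O}\{\ln^+\mathsf{T}(R)+\ln R\}.
\]

\item[(F4)] (Pietsch.) An operator $T$ defined on a subspace of $B$ is \emph{$2$-summing} if $\sum_j\|Tx_j\|^2\le c^2\sup_{f\in U}\sum_jf(x_j)^2$ for all finite families $(x_j)$. The least such $c$ is $\pi_2(T)$. There is then a probability $\nu$ on $U$ with $\|Tx\|\le\pi_2(T)\|x\|_\nu$.

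\item[(F5)] (Kakutani--Fan \cite{Fan}.) A set-valued map from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with nonempty convex values and closed graph, has a fixed point.
\end{itemize}

\section{Main assumptions and preliminary results}
\label{sec:lemmas}

The first assumption concerns the process and is needed only for estimation.

\medskip\noindent
\textbf{Assumption A1.} ${\rm E}\|X_0\|_B^4<\infty$, and ${\rm E}\{f(X_0)^2\}>0$ for every nonzero $f\in B^\star$.

\medskip\noindent
\textbf{Assumption A2.} $\rho$ is a Riesz operator.

\begin{remark}
Assumption~A3 of \cite{RA} makes $\rho$ a norm limit of finite rank operators, so it implies our Assumption~A2.
\end{remark}

The size of singular values is measured in a sequence space $\cE$, for which the following is always assumed.

\medskip\noindent
\textbf{Assumption A3.} $\cE\subset c_0$ is a quasi-Banach space in which the finitely supported sequences are dense, and $\|(1,0,0,\dots)\|_\cE=1$. If $b\in\cE$ and $a^*\le b^*$, then $a\in\cE$ and $\|a\|_\cE\le\|b\|_\cE$.

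\medskip
Let $\cS_\cE$ be the class of compact Hilbert space operators $A$ with $s(A)\in\cE$. It is quasi-normed by $\|A\|_\cE=\|s(A)\|_\cE$, because $s_{2j-1}(A+A')\le s_j(A)+s_j(A')$. The choice $\cE=c_0$ gives the compact operators, and $\cE=\ell^p$ gives $\cS_p$. The Lorentz spaces $\ell^{p,r}$ with $r<\infty$, and the space of sequences with $a_j^*=o(j^{-\alpha})$, are also allowed.

The \emph{union} of countably many sequences $a^{(i)}$ is a sequence $a$ that lists all their terms. It is a sum of disjointly supported copies. By the Aoki--Rolewicz theorem, there are $\gamma>0$ and $c_\cE$ such that $a\in\cE$ and
\begin{equation}
\|a\|_\cE^\gamma\le c_\cE\sum_i\|a^{(i)}\|_\cE^\gamma
\label{eq:union}
\end{equation}
whenever the right-hand side is finite. A nonnegative sequence $(\tau_l)_{l\ge0}$ is called \emph{admissible} if there is $a\in\cE$ with $\tau_l\le n_a(l)$ for all $l$.

\begin{lemma}
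\label{lem:adm}
Constant sequences are admissible. If $\tau$ and $\tau'$ are admissible, so are $(\tau_l+\tau'_l)$, $(\tau_{l+1})$ and $(\tau_0+\dots+\tau_l)$. A null sequence $a$ belongs to $\cE$ if and only if $(N_a(2^l))_{l\ge0}$ is admissible.
\end{lemma}

A \emph{model} of $\rho$ is a pair $(u,M)$, where $u$ maps $B$ linearly into a real Hilbert space, $M$ is a bounded operator on that space, and
\[
u\rho=Mu,\qquad \|ux\|^2=\sum_i\{g_i(x)\}^2\quad\mbox{for some $g_i\in B^\star$ with }\sum_i\|g_i\|^2<\infty.
\]
Let $|u|^2$ be the infimum of the last sum. Multiplying $u$ by a positive constant does not change $M$. A direct sum of models $(u_n,M_n)$ is a model if $\sum_n|u_n|^2<\infty$ and $\sup_n\|M_n\|<\infty$.

\begin{lemma}
\label{lem:model}
Let $(u,M)$ be a model with $M$ compact, and let $\{F_n\}$ be a Kuelbs sequence whose terms are continuous for the seminorm $\|ux\|$. For every $\delta>0$ there is a Kuelbs space over $\{F_n\}$, with norm equivalent to $\|ux\|$, on which $s_j(\rho)\le(1+\delta)s_j(M)$ for all $j$.
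\end{lemma}

Under Assumption~A2, write $\lambda_j=\lambda_j(\rho)$ and, for $l\ge0$,
\[
d_l=n_{\lambda(\rho)}(l),\qquad \chi_l(\zeta)=\prod_{j\le d_l}(\zeta-\lambda_j).
\]
The polynomial $\chi_l$ is real, and $\chi_0=1$. Let $P_l$ be the spectral projection of $\rho$ for the eigenvalues of modulus at least $2^{-l}$, and let $Q_l=I-P_l$. The next lemma deals with the part of $\rho$ that is described by its eigenvalues.

\begin{lemma}
\label{lem:eig}
Let Assumption~A2 hold.
\begin{itemize}
\item[(i)] If $\rho$ is compact for some Hilbert norm, then it has the same sequence $\lambda(\rho)$ on $B$ and on $\tH$.
\item[(ii)] For every $\delta>0$ there are a model $(u^0,M^0)$ and constants $L_k$ such that $s_j(M^0)\le(1+\delta)|\lambda_j|$ and $\|P_kx\|_B\le L_k\|u^0x\|$, for all $j$, $k$ and $x$.
\end{itemize}
\end{lemma}

The remaining part is controlled by the following two lemmas, which are the core of the argument.

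\begin{lemma}
\label{lem:nev}
Let Assumption~A2 hold, and let $f\in B^\star$ satisfy $\lambda(\rho+f\otimes x)\in\cE$ for every $x\in B$. Then there is an admissible sequence $\tau$ such that
\begin{equation}
\|(\rho^\star)^m\chi_l(\rho^\star)f\|\le e^{\tau_l}\,(8\cdot2^{-l})^{m+d_l},\qquad l,m\ge0.
\label{eq:H}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:newton}
Let Assumption~A2 hold, let $\lambda(\rho)\in\cE$, and let $\tau$ be admissible. There are constants $K_k$ and operators $M_k\in\cS_\cE$, with $\|M_k\|_\cE\to0$ as $k\to\infty$, that have the following property. For every $f$ satisfying \eqref{eq:H} and every $k\ge1$, there is a model $(u_{f,k},M_k)$ with
\[
|u_{f,k}|\le K_k,\qquad |f(Q_kx)|\le\|u_{f,k}x\|,\quad x\in B.
\]
If $\rho$ is quasinilpotent, there is also a nonincreasing $\beta\in\cE$ with $\|(\rho^\star)^jf\|\le e^{\tau_0}\beta_j^{\,j}$ for all $j\ge1$.
\end{lemma}

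Two further lemmas are needed when a given Kuelbs norm has to be dominated. From now on, $0<p<\infty$, and $q\in(0,2)$ is defined by
\[
1/q=1/2+1/p.
\]
The first is a Schatten class analogue of Maurey's factorization theorem \cite{Maurey}, proved by the usual extremal argument.

\begin{lemma}
\label{lem:fact}
Let $Y\subset B$ be finite-dimensional, and let $T$ map $Y$ linearly into a Hilbert space. Suppose that $\|Tv\|_{\cS_q}\le\kappa$ for every contraction $v$ from a Euclidean space into $Y$. Then $T=Aw$, where $\|A\|_{\cS_p}\le\kappa$ and $\|wx\|\le\|x\|_\nu$ on $Y$ for some probability $\nu$ on $U$.
\end{lemma}

\begin{lemma}
\label{lem:discrete}
Let $\mu$ be a probability on $U$, and let $\rho_1,\rho_2,\ldots\in\cL(B)$ satisfy $u_\mu\rho_i=A_iu_\mu$ with $A_i\in\cS_p(L^2(\mu))$. Let $W$ be a compact operator from $L^2(\mu)$ into a Hilbert space. Then there are a single map $u$ and operators $M_i\in\cS_p$ such that $(u,M_i)$ is a model of $\rho_i$ for each $i$, and $\|Wu_\mu x\|\le c\|ux\|$ on $B$.
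\end{lemma}

The last lemma is a routine Hilbert space statement, in the spirit of \cite{HK}.

\begin{lemma}
\label{lem:cons}
Under Assumption~A1, if $\rho\in\cS_\cE$ on a Kuelbs space, then the estimator \eqref{eq:est} computed in that space satisfies $\|\widetilde\rho_{k_n}-\rho\|_\cE\to_{\rm a.s.}0$.
\end{lemma}

\section{Proofs of the lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:adm}}

Finitely supported sequences give the constants. Suppose that $\tau_l\le n_a(l)$ and $\tau'_l\le n_b(l)$. The three operations in the statement are covered, respectively, by the union of $a$ and $b$, by $2a$, and by the union of the sequences $2^{-i}a$ with $i\ge0$. All three belong to $\cE$, by \eqref{eq:union}.

For any null sequence $a$,
\[
n_a(l)\ln2\le N_a(2^{l+1})-N_a(2^l)\le n_a(l+1)\ln2.
\]
Thus $(N_a(2^l))$ is admissible if and only if $(n_a(l))$ is. The latter holds when $a\in\cE$. Conversely, let $n_a(l)\le n_b(l)$ for all $l\ge0$, with $b\in\cE$. If $2^{-l}\le a_j^*<2^{1-l}$, then $j\le n_b(l)$, so $a_j^*\le2b_j^*$. This covers all but finitely many nonzero terms, and hence $a\in\cE$. \hfill$\Box$

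\subsection{Proof of Lemma~\ref{lem:model}}

The $F_n$ separate points, so $\|ux\|$ is a norm. Its completion is the closure of $uB$, on which $\rho$ acts as the restriction of $M$. Restriction does not increase singular values. Choose summable $c_n>0$ so small that $\sum_nc_n\{F_n(x)\}^2\le\delta\|ux\|^2$. Adding this sum to $\|ux\|^2$ changes the norm, and hence each singular value, by a factor at most $\sqrt{1+\delta}$. After the nonzero $g_i$ are normalized and the total weight is scaled to $1$, the result is a Kuelbs norm over $\{F_n\}$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:eig}}

(i) Fix $\lambda\ne0$. The root space of $\rho$ in $B$ is contained in its root space in $\tH$. The root space of $\rho^\star$ in $\tH^\star$ is contained in its root space in $B^\star$. By (F1), the four dimensions are equal.

(ii) Let $R_i$ run over the real spectral projections associated with the sets $\{\lambda,\bar\lambda\}$, where $\lambda\ne0$ is an eigenvalue. On the finite-dimensional space $R_iB$, the operator $\rho$ has spectral radius $|\lambda|$. It therefore has norm at most $(1+\delta)|\lambda|$ for some Euclidean norm on $R_iB$. Scale this norm so that the model $(R_i,\rho|_{R_iB})$ satisfies $|R_i|\le2^{-i}$, and let $(u^0,M^0)$ be the direct sum. The bound on $s_j(M^0)$ follows because $\dim R_iB$ is the total multiplicity of $\{\lambda,\bar\lambda\}$. The constants $L_k$ exist because $P_k$ is a finite sum of projections $R_i$. \hfill$\Box$

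\subsection{Proof of Lemma~\ref{lem:nev}}

Write $g_{l,m}=(\rho^\star)^m\chi_l(\rho^\star)f$. We first find one vector $x\in B$ such that
\begin{equation}
\|g_{l,m}\|\le16\cdot4^{l+m}\,|g_{l,m}(x)|,\qquad l,m\ge0.
\label{eq:plank}
\end{equation}
This is a weak form of Ball's plank theorem \cite{Ball}, and it has a short proof. Take unit vectors $x_{l,m}$ with $g_{l,m}(x_{l,m})\ge\|g_{l,m}\|/2$. Put $x=\sum_{l,m}2^{-l-m}\theta_{l,m}x_{l,m}$, where the $\theta_{l,m}$ are independent and uniform on $[-1,1]$. Conditionally on the other variables, $g_{l,m}(x)$ is uniform on an interval of length at least $2^{-l-m}\|g_{l,m}\|$. The inequality with index $(l,m)$ thus fails with probability at most $2^{-l-m}/8$. These bounds add up to $1/2$, so a suitable $x$ exists.

Fix this $x$, and let $\rho_\sigma=\rho+\sigma f\otimes x$ for $\sigma\in\{-1,0,1\}$. Consider the transfer functions
\[
h_\sigma(z)=zf\{(I-z\rho_\sigma)^{-1}x\},\qquad h=h_0.
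\]
By (F1) they are meromorphic in $\mathbb{C}$. The order of a pole $z$ of $h_\sigma$ is at most the multiplicity of $1/z$ as an eigenvalue of $\rho_\sigma$. For small $z$, the vector $y=(I-z\rho_\sigma)^{-1}x$ satisfies $(I-z\rho)y=\{1+\sigma h_\sigma(z)\}x$. Hence $h_\sigma=(1+\sigma h_\sigma)h$, which gives
\[
(1-\sigma h)(1+\sigma h_\sigma)=1,\qquad\sigma=\pm1.
\]
The solutions of $h=\sigma$ are therefore the poles of $h_\sigma$, with the same multiplicities. In the notation of (F3),
\[
N(R,\infty)\le N_{\lambda(\rho)}(R),\qquad N(R,\sigma)\le N_{\lambda(\rho_\sigma)}(R),\quad\sigma=\pm1.
\]
For large $l$, the interval $[2^l,2^{l+1}]$ contains a radius outside the exceptional set of (F3). Absorbing the term $\ln^+\mathsf{T}$ into the left-hand side, we get
\[
\mathsf{T}(2^l)\le2\sum_{\sigma=-1}^{1}N_{\lambda(\rho_\sigma)}(2^{l+1})+c\,(l+1),\qquad l\ge0.
\]
The three sequences $\lambda(\rho_\sigma)$ lie in $\cE$. By Lemma~\ref{lem:adm}, $(\mathsf{T}(2^l))$ is admissible.

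The function $\psi_l(z)=h(z)\prod_{j\le d_l}(1-\lambda_jz)$ is holomorphic near the closed disc $|z|\le2^l$. On the boundary, $|1-\lambda_jz|\le2^{l+1}|\lambda_j|$ for $j\le d_l$. Since $\ln^+|\psi_l|$ is subharmonic, and the Poisson kernel at half the radius is at most $3$,
\[
\max_{|z|=2^{l-1}}\ln^+|\psi_l(z)|\le\omega_l:=3\{\mathsf{T}(2^l)+N_{\lambda(\rho)}(2^{l+1})\}.
\]
Near the origin $h(z)=\sum_{i\ge0}f(\rho^ix)z^{i+1}$, so the coefficient of $z^{m+d_l+1}$ in $\psi_l$ is $f\{\rho^m\chi_l(\rho)x\}=g_{l,m}(x)$. Cauchy's estimate and \eqref{eq:plank} yield
\[
\|g_{l,m}\|\le16\cdot4^{l+m}e^{\omega_l}(2^{1-l})^{m+d_l+1}\le2^{l+5}e^{\omega_l}(8\cdot2^{-l})^{m+d_l}.
\]
This is \eqref{eq:H}, with the admissible sequence $\tau_l=\omega_l+(l+5)\ln2$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:newton}}

Let $J_0=0$ and $J_l=\sum_{i=1}^l(\lceil\tau_i\rceil+d_i+1)$. We define nodes $\xi_j$ and weights $\beta_j$ block by block. For $J_l<j\le J_{l+1}$, the nodes list the eigenvalues with $2^{-l-1}\le|\lambda|<2^{-l}$, with multiplicities, followed by zeros, and $\beta_j=50\cdot2^{-l}$. By Lemma~\ref{lem:adm}, $J_{l+1}\le n_a(l)$ for some $a\in\cE$. Hence $\beta\le50a^*$, and $\beta\in\cE$.

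Consider the Newton polynomials $\varphi_j(\zeta)=\prod_{i\le j}(\zeta-\xi_i)$. If $J_l<j\le J_{l+1}$, then $\varphi_j/\chi_l$ is a monic polynomial of degree $j-d_l$ whose roots have modulus less than $2^{-l}$. Expanding it in powers of $\zeta$ and applying \eqref{eq:H}, we find
\[
\|\varphi_j(\rho^\star)f\|\le e^{\tau_l}\sum_{m=0}^{j-d_l}\binom{j-d_l}{m}(2^{-l})^{j-d_l-m}(8\cdot2^{-l})^{m+d_l}\le e^{\tau_l}(9\cdot2^{-l})^j.
\]
Now $\tau_l\le\tau_0+J_l\le\tau_0+j$ and $9e<25$. Since $\beta$ is nonincreasing,
\begin{equation}
\|\varphi_j(\rho^\star)f\|\le e^{\tau_0}2^{-j}\beta_j^{\,j}\le e^{\tau_0}2^{-j}\beta_1\cdots\beta_j,\qquad j\ge1.
\label{eq:newton}
\end{equation}
Also $\|f\|\le e^{\tau_0}$, by \eqref{eq:H} with $l=m=0$. If $\rho$ is quasinilpotent, all nodes vanish, and \eqref{eq:newton} gives the last assertion of the lemma.

Fix $k$. We modify the first $J_k$ nodes and weights by setting
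\[
(\xi'_j,\beta'_j)=(0,\beta_{J_k+j})\quad\mbox{for }j\le J_k,\qquad
(\xi'_j,\beta'_j)=(\xi_j,\beta_j)\quad\mbox{for }j>J_k.
\]
Define complex-valued functionals on $B$ by
\begin{equation}
g_0=Q_k^\star f,\qquad g_j=(\rho^\star-\xi'_j)g_{j-1}/\beta'_j,\quad j\ge1.
\label{eq:rec}
\end{equation}
The operator $\chi_k(\rho)$ is invertible on $Q_kB$. So $Q_k=\chi_k(\rho)S_k$ for a bounded operator $S_k$ that commutes with $\rho$. For $j\ge J_k$ we have $\chi_k(\zeta)\prod_{i\le j}(\zeta-\xi'_i)=\zeta^{d_k}\varphi_j(\zeta)$, and therefore
\[
g_j=(\beta'_1\cdots\beta'_j)^{-1}(\rho^{d_k}S_k)^\star\varphi_j(\rho^\star)f.
\]
The ratio $\beta_1\cdots\beta_j/(\beta'_1\cdots\beta'_j)$ does not depend on $j\ge J_k$. By \eqref{eq:newton}, $\|g_j\|\le c_k2^{-j}$ for all $j\ge0$, where $c_k$ depends only on $\rho$, $\tau$ and $k$.

Regard the complex space $\ell^2$ as a real Hilbert space, and let
\[
u_{f,k}x=(g_j(x))_{j\ge0},\qquad (M_ky)_j=\xi'_{j+1}y_j+\beta'_{j+1}y_{j+1}.
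\]
Eq.~\eqref{eq:rec} says that $u_{f,k}\rho=M_ku_{f,k}$. Taking real and imaginary parts of the $g_j$ shows that this is a model, with $|u_{f,k}|\le K_k:=2c_k$. Its first coordinate is $f(Q_kx)$. Finally, $M_k$ does not depend on $f$. It is the sum of a diagonal operator and a weighted shift, whose singular values are the numbers $|\xi'_j|\le\beta'_j$ and $\beta'_j$, respectively, each counted twice. Thus
\[
\|M_k\|_\cE\le c\,\|\beta'\|_\cE\le c\,\|(\beta_j)_{j>J_k}\|_\cE,
\]
with constants independent of $k$. The right-hand side tends to $0$, because the finitely supported sequences are dense in $\cE$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:fact}}

We may assume that $T$ maps onto a nonzero Euclidean space. The matrices $Z=(Tv)(Tv)^\star$, with $v$ a contraction, form a compact set, since the domain of $v$ can be taken of dimension $\dim Y$. This set is convex, because $(y_1,y_2)\mapsto\sqrt\theta\,v_1y_1+\sqrt{1-\theta}\,v_2y_2$ is a contraction whenever $v_1$ and $v_2$ are. It contains a matrix $Z_1\ge cI$.

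Let $Z_0$ maximize $\tr Z^{q/2}$ on this set, with maximum $a\le\kappa^q$. If $Z_0$ were singular, passing to $(1-\theta)Z_0+\theta Z_1$ would gain at least $(c\theta)^{q/2}-\mathcal{O}(\theta)$, which is positive for small $\theta$. So $Z_0$ is invertible, and the first order condition reads $\tr(Z_0^{q/2-1}Z)\le a$ for every $Z$ in the set. Put
\[
w=a^{-1/2}Z_0^{(q-2)/4}T,\qquad A=a^{1/2}Z_0^{(2-q)/4}.
\]
Then $\|wv\|_{\cS_2}\le1$ for every contraction $v$, that is, $\pi_2(w)\le1$. Fact (F4) provides $\nu$. Since $p(2-q)/4=q/2$, we have $\|A\|_{\cS_p}=a^{1/2+1/p}\le\kappa$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:discrete}}

Let $E_m$ be the conditional expectations in $L^2(\mu)$ for a refining sequence of finite partitions that generates the Borel sets of $U$. Then $E_m\to I$ strongly. After passing to a subsequence,
\[
\|W(I-E_m)\|\le4^{-m},\qquad \|A_i(I-E_m)\|_{\cS_p}\le4^{-m}\quad\mbox{for }i\le m.
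\]
Set $E_0=0$, $G=\sum_{m\ge1}2^{-m}(E_m-E_{m-1})$ and $u=Gu_\mu$. Because $G^2=\frac34\sum_m4^{-m}E_m$,
\[
\|ux\|^2=\frac34\sum_{m\ge1}4^{-m}\sum_V\mu(V)\{g_V(x)\}^2,\qquad g_V(x)=\frac1{\mu(V)}\int_Vf(x)\,d\mu(f),
\]
where $V$ runs over the cells of positive measure in the $m$th partition. As $\|g_V\|\le1$, the map $u$ has the form required of a model. The series
\[
A'_i=\sum_m2^mA_i(E_m-E_{m-1}),\qquad W'=\sum_m2^mW(E_m-E_{m-1})
\]
converge in $\cS_p$ and in operator norm, respectively. They satisfy $A'_iG=A_i$ and $W'G=W$. Hence $u\rho_i=(GA'_i)u$ and $Wu_\mu=W'u$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:cons}}

Write $\Pi_n=\widetilde\Pi^{k_n}$. All limits below are almost sure. The ergodic theorem gives $\|C_n-C\|\to0$. By Assumption~A1, $C$ is injective, so $k_n\to\infty$. Moreover,
\[
\|(I-\Pi_n)C\|\le C_{k_n+1}+2\|C_n-C\|\to0.
\]
The range of $C$ is dense, and so $\Pi_n\to I$ strongly. Approximating $\rho$ in $\cS_\cE$ by finite rank operators, we obtain $\|\Pi_n\rho\Pi_n-\rho\|_\cE\to0$. Next,
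\[
(n-1)(D_n-\rho C_n)=\sum_{i=0}^{n-2}X_i\otimes\varepsilon_{i+1}+\rho(C_n-X_{n-1}\otimes X_{n-1}).
\]
The sum is a martingale in $\cS_2(\tH)$ with stationary square integrable increments. It is $o(n^{2/3})$, by martingale convergence and Kronecker's lemma. The fourth moment gives $\|X_{n-1}\|^2=o(n^{1/2})$. Consequently
\[
\widetilde\rho_{k_n}-\Pi_n\rho\Pi_n=\Pi_n(D_n-\rho C_n)C_n^{-1}\Pi_n
\]
has operator norm $o(n^{-1/3}n^{1/4})$. Its rank is at most $\ln n$, so it tends to $0$ in $\cS_\cE$ by \eqref{eq:union}. \hfill$\Box$

\section{ARB$(1)$ processes in Kuelbs spaces: Extension and strong consistency results}
\label{sec:main}

We begin with the case where the functionals $F_n$ are prescribed and the weights are free.

\begin{theorem}
\label{th:main}
Let Assumption~A2 hold, and let $\{F_n\}$ be a sequence of unit functionals that separates the points of $B$. The following conditions are equivalent.
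\begin{itemize}
\item[(a)] There is a Hilbert norm for which every $F_n$ is continuous and $\rho\in\cS_\cE(\tH)$.
\item[(b)] $\lambda(\rho+F_n\otimes x)\in\cE$ for every $n\ge1$ and every $x\in B$.
\end{itemize}
If they hold and $\{F_n\}$ is a Kuelbs sequence, then $\tH$ can be taken to be a Kuelbs space over $\{F_n\}$. For $\cE=\ell^p$, the infimum over these spaces is
\begin{equation}
\inf_{\tH}\|\rho\|_{\cS_p(\tH)}^p=\sum_j|\lambda_j(\rho)|^p.
\label{eq:inf}
\end{equation}
\end{theorem}

\begin{proof}
Assume (a). The Riesz operator $T=\rho+F_n\otimes x$ belongs to $\cS_\cE(\tH)$. By Lemma~\ref{lem:eig}(i) applied to $T$, and by (F2), $N_{\lambda(T)}\le N_{s(T)}$. Lemma~\ref{lem:adm} gives (b).

Assume (b), and fix $\delta>0$. The choice $x=0$ shows that $\lambda(\rho)\in\cE$. Apply Lemmas~\ref{lem:nev} and \ref{lem:newton} to each $F_n$ separately, with an index $k(n)$ large enough. After rescaling, we obtain models $(u^n,M^n)$ such that $F_n\circ Q_{k(n)}$ is continuous for $\|u^nx\|$, and
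\[
|u^n|\le2^{-n},\qquad \|M^n\|_\cE^\gamma\le2^{-n}\delta^\gamma/c_\cE.
\]
Let $(u,M)$ be the direct sum of these models and of the model $(u^0,M^0)$ in Lemma~\ref{lem:eig}(ii). Each functional $F_n=F_n\circ P_{k(n)}+F_n\circ Q_{k(n)}$ is continuous for $\|ux\|$, which is therefore a Hilbert norm. By \eqref{eq:union}, $s(M)$ rearranges the union of $s(M^0)$ and a sequence of $\cE$-norm at most $\delta$. So $M\in\cS_\cE$, and so is its restriction to the closure of $uB$. This proves (a).

For a Kuelbs sequence, Lemma~\ref{lem:model} turns $\|ux\|$ into a Kuelbs norm over $\{F_n\}$. When $\cE=\ell^p$, it gives
\[
\|\rho\|_{\cS_p(\tH)}^p\le(1+\delta)^p\Big\{(1+\delta)^p\sum_j|\lambda_j|^p+\delta^p\Big\}.
\]
Letting $\delta\to0$ proves one inequality in \eqref{eq:inf}. The other follows from Lemma~\ref{lem:eig}(i) and (F2).
\end{proof}

The operator $\rho+F_n\otimes x$ describes the original autoregression with feedback from the single measurement $F_n$. Condition (b) asks that no such feedback create too many large eigenvalues. It holds automatically in the following situation.

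\begin{corollary}
\label{cor:ideal}
Let $\mathcal{A}\subset\cL(B)$ be a linear space of Riesz operators that contains the finite rank operators. Every member of $\mathcal{A}$ has eigenvalues in $\cE$ if and only if every member of $\mathcal{A}$ belongs to $\cS_\cE$ on some Kuelbs space. That space can then be taken over any Kuelbs sequence.
\end{corollary}

In particular, $\rho$ is the restriction of an $\cS_p$ operator on a Kuelbs space in each of the following cases, where the $p$-summability of the eigenvalues is classical:
\begin{itemize}
\item $\rho$ or $\rho^\star$ is absolutely $p$-summing, with $2\le p<\infty$ \cite{JKMR};
\item the Weyl numbers of $\rho$, or its approximation numbers, belong to $\ell^p$ \cite{PietschWeyl};
\item the entropy numbers of $\rho$ belong to $\ell^p$ \cite{Carl}.
\end{itemize}
For quasinilpotent operators, the criterion can be read from the orbits.

\begin{corollary}
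\label{cor:quasi}
If $\rho$ is quasinilpotent, the conditions of Theorem~\ref{th:main} hold if and only if, for each $n$, the sequence $b_j=\sup_{i\ge j}\|(\rho^\star)^iF_n\|^{1/i}$ belongs to $\cE$.
\end{corollary}

\begin{proof}
Under (b), Lemmas~\ref{lem:nev} and \ref{lem:newton} give $b\le e^{\tau_0}\beta\in\cE$. Conversely, if $b\in\cE$, then
\[
\|(\rho^\star)^mF_n\|\le b_1\cdots b_m\le2^{-lm}\exp N_b(2^l).
\]
So \eqref{eq:H} holds with an admissible $\tau$. The proof of (a) used only this and $\lambda(\rho)\in\cE$.
\end{proof}

We now require the new norm to dominate a given Kuelbs norm. For compactness, this costs nothing.

\begin{theorem}
\label{th:riesz}
\begin{itemize}
\item[(i)] Every Kuelbs norm is dominated by a Kuelbs norm for which $\rho$ is compact if and only if $\rho$ is a Riesz operator.
\item[(ii)] Let $\rho_1,\rho_2,\ldots$ be compact operators on $B$ of norm at most $1$. Every Kuelbs norm is dominated by a single Kuelbs norm for which all operators $\sum_ia_i\rho_i$ with $\sum_ii|a_i|<\infty$ are compact.
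\end{itemize}
\end{theorem}

\begin{proof}
Let the given norm have functionals $F_n$ and weights $t_n$.

(i) Suppose that $\rho$ is a Riesz operator, and take $\cE=c_0$, for which every nonnegative sequence is admissible. By the Cayley--Hamilton theorem, $\chi_l(\rho)=\chi_l(\rho)Q_l$. The spectral radius of $\rho Q_l$ is less than $2^{-l}$. Hence \eqref{eq:H} holds for all $f\in U$ with one sequence $\tau$. Let $K_k$ and $M_k$ be given by Lemma~\ref{lem:newton}, and $L_k$ by Lemma~\ref{lem:eig}(ii). Choose $k(n)\to\infty$ so slowly that $\sum_nt_n\{K_{k(n)}^2+L_{k(n)}^2\}<\infty$. Then
\[
u=u^0\oplus\bigoplus_n\sqrt{t_n}\,u_{F_n,k(n)},\qquad M=M^0\oplus\bigoplus_nM_{k(n)}
\]
is a model, and $M$ is compact because $\|M_{k(n)}\|\to0$. Furthermore,
\[
\sum_nt_n\{F_n(x)\}^2\le2\sum_nt_n\big\{L_{k(n)}^2\|u^0x\|^2+\|u_{F_n,k(n)}x\|^2\big\}\le c\|ux\|^2.
\]
Lemma~\ref{lem:model} provides the required norm.

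For the converse, observe that any countable set of unit functionals can be included in a Kuelbs sequence. So every countable subset of the complexification of $B^\star$ lies in that of a space $\tH^\star$ on which $\rho^\star$ is compact. Fix $\lambda\ne0$, and let $\mathcal{N}=\bigcup_d\ker(\lambda-\rho^\star)^d$. Every countable subset of $\mathcal{N}$ spans a finite-dimensional space, and therefore $\dim\mathcal{N}<\infty$. Any functional $g$ lies in such a space $\tH^\star$, where the Riesz decomposition gives $g\in\mathcal{N}+\operatorname{ran}(\lambda-\rho^\star)$. Thus $\lambda-\rho^\star$ has finite-dimensional kernel and cokernel. It is Fredholm, and so is $\lambda-\rho$.

(ii) The sets $\rho_i^\star U$ are norm compact. Choose maps $\theta_{i,m}:U\to U$ with finite range such that $\|\theta_{i,m}(f)-\rho_i^\star f\|\le4^{-m}$ and $\theta_{i,0}=0$. The maps $\eta_{i,m}=4^m(\theta_{i,m}-\theta_{i,m-1})/5$ have finite range in $U$, and
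\[
\rho_i^\star f=5\sum_{m\ge1}4^{-m}\eta_{i,m}(f).
\]
For an atomic probability $\nu$ on $U$, define the atomic probability
\[
\Theta\nu=\sum_{i,m\ge1}\frac{2^{-m}}{i(i+1)}\,\nu\circ\eta_{i,m}^{-1}.
\]
Let $\mu_0=\sum_nt_n\delta_{F_n}$ and $\mu=\sum_{k\ge0}2^{-k-1}\Theta^k\mu_0$, so that $\mu=(\mu_0+\Theta\mu)/2$. Up to a constant factor, $\|\cdot\|_\mu$ is a Kuelbs norm, and it dominates the given one. The map that sends $x$ to the function $f\mapsto\eta_{i,m}(f)(x)$ has finite rank. Since $\Theta\mu\le2\mu$, its norm from $(B,\|\cdot\|_\mu)$ to $L^2(\mu)$ is at most $\{2^{m+1}i(i+1)\}^{1/2}$. Summing over $m$ shows that $\rho_i$ is compact for $\|\cdot\|_\mu$, with norm at most $c\,i$. The assertion follows.
\end{proof}

For Schatten classes, domination is a real constraint, and the answer is no longer spectral. Define
\[
\kappa_p(\rho)=\sup\big\|\big[\sqrt{t_i}\,f_i(\rho x_j)\big]_{i,j}\big\|_{\cS_q}.
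\]
The supremum is over finite families with $f_i\in U$, $t_i\ge0$, $\sum_it_i=1$ and $\sup_{f\in U}\sum_jf(x_j)^2\le1$. Finitely supported probabilities are weakly dense, so $\kappa_p(\rho)$ is also the supremum of $\|u_\mu\rho v\|_{\cS_q}$ over all probabilities $\mu$ on $U$ and all contractions $v$ from a Euclidean space into $B$.

\begin{theorem}
\label{th:strong}
Every Kuelbs norm is dominated by a Kuelbs norm for which $\rho\in\cS_p$ if and only if $\kappa_p(\rho)<\infty$. The dominating norm can be chosen to serve countably many such operators at once. Moreover, $\kappa_2(\rho)=\pi_2(\rho)$, so for Hilbert--Schmidt extensions the condition is that $\rho$ be $2$-summing.
\end{theorem}

\begin{proof}
Suppose that $\kappa_p(\rho)=\infty$. Choose finitely supported $\mu_k$ and contractions $v_k$ with $\|u_{\mu_k}\rho v_k\|_{\cS_q}\ge2^k$. There is a Kuelbs norm that dominates $(\sum_k2^{-k}\|\cdot\|_{\mu_k}^2)^{1/2}$. If $u:B\to\tH$ is the embedding for any stronger Kuelbs norm, H\"older's inequality and \eqref{eq:HS} give
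\[
c\,2^{k/2}\le\|u\rho v_k\|_{\cS_q}\le\|\rho\|_{\cS_p(\tH)}\|uv_k\|_{\cS_2}\le\|\rho\|_{\cS_p(\tH)}.
\]
So $\rho\notin\cS_p(\tH)$.

Now let $\kappa_p(\rho_i)<\infty$ for $i\ge1$, and let the given norm have functionals $F_n$ and weights $t_n$. Choose weights $t'_n$ of sum $1$ with $t_n/t'_n\to0$, and put $\mu_0=\sum_nt'_n\delta_{F_n}$. Let $\mathcal{M}$ be the weakly compact convex set of probabilities $(\mu_0+\nu)/2$, where $\nu$ is any probability on $U$. For $\mu,\nu\in\mathcal{M}$ and a finite-dimensional $Y\subset B$, let $\Phi_{i,Y}(\mu,\nu)$ be the $\cS_p$ norm of
\[
\rho_i:(Y,\|\cdot\|_\nu)\to(B,\|\cdot\|_\mu).
\]
Fix a basis of $Y$. Let $G_\nu$ be its Gram matrix for $\|\cdot\|_\nu$, which is positive definite, and let $H_\mu$ be the Gram matrix of its image for $\|\cdot\|_\mu$. Then
\[
\Phi_{i,Y}(\mu,\nu)^p=\tr\{(G_\nu^{-1/2}H_\mu G_\nu^{-1/2})^{p/2}\}
\]
is continuous in $(\mu,\nu)$. If $H_\mu$ is invertible, it equals $\tr\{(H_\mu^{-1/2}G_\nu H_\mu^{-1/2})^{-p/2}\}$. This is convex in $\nu$, since $t\mapsto t^{-p/2}$ is convex and $G_\nu$ is affine in $\nu$. Convexity persists for singular $H_\mu$, by continuity. Therefore
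\[
\Gamma(\mu)=\big\{\nu\in\mathcal{M}:\ \Phi_{i,Y}(\mu,\nu)\le2^{(i+1)/2}\kappa_p(\rho_i)\mbox{ for all $i$ and $Y$}\big\}
\]
has convex values and closed graph.

To see that $\Gamma(\mu)$ is nonempty, fix $Y$, and let $\nu_i$ be the probability given by Lemma~\ref{lem:fact} for $T=u_\mu\rho_i|_Y$. The probability $\mu_0/2+\sum_i2^{-i-1}\nu_i$ satisfies all the constraints that involve this $Y$. The set of such probabilities is closed and decreases as $Y$ increases, so compactness applies.

By (F5), there is $\mu\in\Gamma(\mu)$. Every $\rho_i$ is then in $\cS_p$ for $\|\cdot\|_\mu$. Composing with the projection onto the closure of $u_\mu B$, we can write $u_\mu\rho_i=A_iu_\mu$ with $A_i\in\cS_p(L^2(\mu))$. Since $\mu\ge\mu_0/2$ and $t_n/t'_n\to0$, we also have $(\sqrt{t_n}F_n(x))_n=Wu_\mu x$ with $W$ compact. Lemmas~\ref{lem:discrete} and \ref{lem:model} give the required Kuelbs norm.

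Finally, let $p=2$, so that $q=1$. If $\rho$ is $2$-summing, (F4) gives $\rho=\bar\rho u_\nu$ with $\bar\rho:L^2(\nu)\to B$ of norm at most $\pi_2(\rho)$. By \eqref{eq:HS},
\[
\|u_\mu\rho v\|_{\cS_1}\le\|u_\mu\bar\rho\|_{\cS_2}\|u_\nu v\|_{\cS_2}\le\pi_2(\rho).
\]
Conversely, given $(x_j)$, choose $f_j\in U$ with $f_j(\rho x_j)=\|\rho x_j\|$, and $t_j$ proportional to $\|\rho x_j\|^2$. The matrix in the definition of $\kappa_2(\rho)$ then has trace $(\sum_j\|\rho x_j\|^2)^{1/2}$. Hence $\pi_2(\rho)\le\kappa_2(\rho)$.
\end{proof}

\begin{remark}
\label{rem:weyl}
The Weyl number $w_n(\rho)$ is the supremum, over contractions $v:\ell^2\to B$, of the distance from $\rho v$ to the operators of rank less than $n$. These numbers determine the critical exponent in Theorem~\ref{th:strong}:
\[
\sup_nn^{1/p}w_n(\rho)\le\kappa_p(\rho)\le\Big\{2\sum_nn^{-q/2}w_n(\rho)^q\Big\}^{1/q}.
\]
For the upper bound, \eqref{eq:HS} applied to the approximation error gives $s_{2n-1}(u_\mu\rho v)\le n^{-1/2}w_n(\rho)$. For the lower bound, let $0<a<w_n(\rho)$. For a suitable $v$, we can choose $f_1,\dots,f_n\in U$ successively so that each $(\rho v)^\star f_i$ is at distance more than $a$ from the span of its predecessors. Let $(e_j)$ be the Gram--Schmidt basis of these vectors. The matrix $[n^{-1/2}f_i(\rho ve_j)]$ is triangular, and (F2) shows that its $\cS_q$ norm is at least $n^{1/q-1/2}a=n^{1/p}a$.
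\end{remark}

The consequences for estimation can now be stated. A norm of $\widetilde\rho_{k_n}-\rho$ is read as $+\infty$ when $\rho$ has no extension in the class concerned.

\begin{theorem}
\label{th:cons}
Let $X$ be an ARB$(1)$ process that satisfies Assumption~A1.
\begin{itemize}
\item[(i)] Every Kuelbs norm is dominated by one for which $\|\widetilde\rho_{k_n}-\rho\|_{\cL(\tH)}\to_{\rm a.s.}0$ if and only if $\rho$ is a Riesz operator.
\item[(ii)] Every Kuelbs norm is dominated by one for which $\|\widetilde\rho_{k_n}-\rho\|_{\cS_p(\tH)}\to_{\rm a.s.}0$ if and only if $\kappa_p(\rho)<\infty$.
\item[(iii)] Under Assumption~A2, there is a Kuelbs space over a given Kuelbs sequence $\{F_n\}$ with $\|\widetilde\rho_{k_n}-\rho\|_{\cS_p(\tH)}\to_{\rm a.s.}0$ if and only if all operators $\rho+F_n\otimes x$ have $p$-summable eigenvalues.
\end{itemize}
In each of these spaces, if $\eta>0$ is not the modulus of an eigenvalue of $\rho$, then the eigenvalues of $\widetilde\rho_{k_n}$ of modulus greater than $\eta$ converge almost surely, with multiplicities, to those of $\rho$ on $B$. If $\|X_0\|_B$ is almost surely bounded, then also $\|\widetilde\rho_{k_n}(X_n)-\rho(X_n)\|_{\tH}\to_{\rm a.s.}0$.
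\end{theorem}

\begin{proof}
The estimator has finite rank. By Lemma~\ref{lem:cons}, it therefore converges in $\cL(\tH)$, or in $\cS_p(\tH)$, exactly when $\rho$ is compact, or in $\cS_p$, on $\tH$. Parts (i)--(iii) thus restate Theorems~\ref{th:riesz}, \ref{th:strong} and \ref{th:main}. In all three cases $\rho$ is a Riesz operator, by Theorem~\ref{th:riesz} in case (ii). The assertion on eigenvalues follows from Lemma~\ref{lem:eig}(i) and the continuity of spectral projections in operator norm. The assertion on the predictor follows from $\|X_n\|_{\tH}\le\|X_n\|_B$.
\end{proof}

\section{Examples: Fractional integrals and wavelet cascades}
\label{sec:examples}

Consider first $B=\mathcal{C}[0,1]$, and let the $F_n$ be the evaluations at a dense sequence of points. Whatever the weights, $\tH^\star$ consists of atomic measures. If $\rho$ is an integral operator, each $F_n\circ\rho$ is an absolutely continuous measure. So $\rho$ extends to $\tH$ only if $\rho=0$. This is why Theorem~\ref{th:main} must allow the sequence $\{F_n\}$ to be enlarged.

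In the same space, take the fractional integral of order $\alpha>0$,
\[
\rho(x)(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}x(s)\,ds.
\]
Here $\rho^j(1)=t^{\alpha j}/\Gamma(\alpha j+1)$ and $\|\rho^j\|^{1/j}\asymp j^{-\alpha}$. If $\alpha p>1$, Corollary~\ref{cor:quasi} places $\rho$ in $\cS_p$ on a Kuelbs space over any Kuelbs sequence. If $\alpha p\le1$, no Hilbert norm does so. Indeed, every separating sequence contains a measure $f$ that is not concentrated at $0$. Its moments $m_j=\int t^{\alpha j}\,df(t)$ satisfy $\limsup|m_j|^{1/j}>0$. Otherwise the Cauchy transform $\int(\zeta-t^\alpha)^{-1}df(t)$ would extend holomorphically to $\mathbb{C}\setminus\{0\}$, and Stieltjes inversion would give $f=0$ on $(0,1]$. Hence $\limsup j^\alpha\|(\rho^\star)^jf\|^{1/j}>0$, whereas a nonincreasing sequence in $\ell^p$ is $o(j^{-1/p})$. In particular, the Abel operator, with $\alpha=1/2$, is compact in arbitrarily strong Kuelbs norms and Hilbert--Schmidt in none.

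Next, let $B$ be the closed span of the wavelets in the Besov space $B^0_{\infty,\infty}[0,1]$ of \cite{RA}. The wavelet coefficients $F_1,F_2,\dots$, listed from coarse to fine scales, identify $B$ with $c_0$. Define two cascades by
\[
F_i(\rho_1x)=i^{-\alpha}F_{2i}(x),\qquad F_i(\rho_2x)=i^{-\alpha}F_{i+1}(x).
\]
Both are compact and quasinilpotent. In the Sobolev space $\tH=H^{-\beta}[0,1]$ used in \cite{RA}, where $t_i\asymp i^{-2\beta}$, both have singular values of order $i^{-\alpha}$. For both, $\kappa_p$ is finite exactly when $\alpha p>1$. This follows from Remark~\ref{rem:weyl}, as $w_n\le n^{-\alpha}$, and from diagonal matrices in the definition of $\kappa_p$.

Theorem~\ref{th:main} nevertheless separates the two operators. We have $\|\rho_1^j\|=2^{-\alpha j(j-1)/2}$. By Corollary~\ref{cor:quasi}, for all $\alpha>0$ and $p>0$, the operator $\rho_1$ is in $\cS_p$ on a Kuelbs space over any Kuelbs sequence. On the other hand, if $f=\sum_if_iF_i$ has $f_i\ne0$, then
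\[
\|(\rho_2^\star)^jf\|\ge|f_i|(i+j)^{-\alpha j}.
\]
So when $\alpha p\le1$, no Hilbert norm puts $\rho_2$ in $\cS_p$.

\section{Final comments}
\label{sec:final}

The results determine when the Hilbert space hypotheses behind the Kuelbs approach can be met. A compact extension is available for every compact $\rho$. A Hilbert--Schmidt extension is a true restriction on the process, described by Theorems~\ref{th:main} and \ref{th:strong}.

The space has to depend on some knowledge of $\rho$. Every Kuelbs embedding is compact, so $\tH^\star\ne B^\star$, and some rank one operator fails to extend. Theorem~\ref{th:riesz}(ii) shows that a smoothness class is enough: if $\rho=\sum_ia_i\rho_i$ for a known dictionary of compact operators, with $\sum_ii|a_i|<\infty$, then neither the space nor the estimator involves the unknown coefficients. The convergence in Theorem~\ref{th:cons} takes place in Kuelbs norms, and we do not claim convergence in the norm of $\cL(B)$, which is the subject of \cite{RA}.

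Two questions are left open. The first is the form that Theorem~\ref{th:main} takes for weak $\ell^p$ spaces, which Assumption~A3 excludes. The second is whether two operators from the same class in Corollary~\ref{cor:ideal} can always be placed in $\cS_\cE$ on a common Hilbert space.

\end{document}
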